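# Near-Optimal Gap-Dependent Offline Reinforcement Learning via Dyadic Re-evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in tabular episodic MDPs where a suboptimal action loses at least $\Delta$. The best known upper and lower bounds for this problem differ by a factor $H^2$, where $H$ is the horizon. We close this gap up to logarithmic factors with *Off-Policy Dyadic Re-evaluation* (OPDR), a pessimistic value iteration that refreshes its reference value functions on fresh data at dyadic time scales.

OPDR returns an **exactly** optimal policy from $\widetilde O(H^2/d_m\Delta^2)$ episodes, where $d_m$ is the least probability with which the behavior policy visits a state-action pair used by an optimal policy. It returns an $\epsilon$-optimal policy from $\widetilde O(H^3SC^\star/(\epsilon\max\{\epsilon,\Delta\}))$ episodes, where $S$ is the number of states and $C^\star$ is the concentrability of the optimal policies. Both bounds improve the known gap-dependent bounds by a factor $H$, and we prove matching lower bounds. The rates are also tight in the variance of the optimal return and under margin conditions. Finally, we show that if only one of several optimal policies is covered, a gap does not improve the minimax rate.

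## 1 Introduction

In offline RL a learner must choose a policy from logged episodes of a behavior policy $\mu$. It cannot collect more data, so the basic question is how large the log has to be.

For tabular MDPs with horizon $H$ and rewards in $[0,1]$, the worst case is well understood. If $\mu$ visits the relevant pairs with probability at least $d_m$, an $\epsilon$-optimal policy costs $\widetilde\Theta(H^3/d_m\epsilon^2)$ episodes, and a factor $H$ less when transitions are stationary (Yin et al., 2021a,b). If $\mu$ covers an optimal policy with density ratio $C^\star$, the cost is $\widetilde\Theta(H^3SC^\star/\epsilon^2)$ (Xie et al., 2021; Li et al., 2024).

The instances behind these rates have actions that are nearly, but not exactly, optimal. Wang et al. (2022) showed that faster rates hold when suboptimal actions lose at least $\Delta$:

- An exactly optimal policy takes between $H/d_m\Delta^2$ and $H^3/d_m\Delta^2$ episodes.
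- For small $\epsilon$, an $\epsilon$-optimal policy takes between $H^2SC^\star/\epsilon\Delta$ and $H^4SC^\star/\epsilon\Delta$ episodes.

In both cases a factor $H^2$ was left open. This leads to our question:

> *What is the optimal gap-dependent sample complexity of offline RL, and can one algorithm attain it without knowing the gap or the coverage?*

**Our contributions.** We answer this question with an algorithm related to the pessimistic, reference-based value iteration of Yin et al. (2021a), which was designed for worst-case bounds.

- OPDR finds an exactly optimal policy from $\widetilde O(H^2/d_m\Delta^2)$ episodes, and this is necessary (Theorems 3.3 and 3.4). The complexity is that of a two-armed bandit with the same gap, variance and range. If the total reward is at most one, it depends only logarithmically on $H$, even for time-varying transitions.
- OPDR finds an $\epsilon$-optimal policy from $\widetilde O(H^3SC^\star/(\epsilon\max\{\epsilon,\Delta\}))$ episodes, and this is necessary (Theorems 4.1 and 4.3). The same theorems give the minimax rates under margin conditions.
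- Fast rates require coverage of all optimal policies. If only one is covered, the $\epsilon^{-2}$ rate persists even when all positive gaps are of order $H$ (Theorem 4.4).
- Technically, we show how to certify the value of a policy built by $H$ adaptive backward steps using $O(\log H)$ data batches and $O(\log H)$ confidence penalties.

**Table 1.** Episodes needed for rewards in $[0,1]$, ignoring logarithmic factors.

| Goal | Coverage | Upper bound (Wang et al., 2022) | Lower bound (Wang et al., 2022) | This paper (upper and lower) |
|---|---|---|---|---|
| Exactly optimal | $d_m$ | $H^3/d_m\Delta^2$ | $H/d_m\Delta^2$ | $H^2/d_m\Delta^2$ |
| $\epsilon$-optimal, $\epsilon\le\Delta$ | $C^\star$ | $H^4SC^\star/\epsilon\Delta$ | $H^2SC^\star/\epsilon\Delta$ | $H^3SC^\star/\epsilon\Delta$ |

**Related work.** The closest result is that of Wang et al. (2022), who analyze pessimistic value iteration by thresholding its per-step deficits. From Yin et al. (2021a), who build on Sidford et al. (2018), we take the notion of frozen reference functions with separate data batches, which serve there for variance reduction and here as terminal values. Our merge step and fictitious run resemble their monotone lower-confidence update and fictitious estimators. The dyadic schedule is that of the binary counting mechanism (Dwork et al., 2010; Chan et al., 2011). Assembling trajectories from logged transitions goes back to Fonteneau et al. (2010) and Mandel et al. (2016). Fixing sample sizes from an independent batch follows Li et al. (2024). Appendix A discusses further work.

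**Paper organization.** Section 2 gives the setting. Section 3 presents OPDR and treats exact identification. Section 4 treats concentrability. Section 5 discusses consequences and limitations. Full proofs are in the appendix.

## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $d_1$. Taking action $a$ in state $s$ at step $t$ produces a reward and a next state $(r_t,s_{t+1})$ from an unknown law $P_t(\cdot|s,a)$. Rewards are nonnegative. From any step and state, under any policy, they sum to at most a known number $V_{\max}$ almost surely. For rewards in $[0,1]$ we take $V_{\max}=H$.

Policies are Markov. We write $V^\pi_t,Q^\pi_t,V_t^\star,Q_t^\star$ for the usual value functions, all zero at step $H+1$. We put $v^\pi=\mathbb E_{s\sim d_1}V_1^\pi(s)$ and $v^\star=\max_\pi v^\pi$. The probability that $\pi$ is at $(s,a)$ at step $t$ is $d_t^\pi(s,a)$.

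**Gaps and variance.** Let $\mathrm{gap}_t(s,a)=V_t^\star(s)-Q_t^\star(s,a)$. Let $\Pi^\star$ be the set of deterministic policies that choose a zero-gap action at every $(t,s)$. Ties are allowed. Let $\mathcal S_t^\star$ be the set of states that some $\pi\in\Pi^\star$ reaches at step $t$ with positive probability, and define the *optimal region*
$$
\mathcal O=\{(t,s,a): s\in\mathcal S_t^\star,\ \mathrm{gap}_t(s,a)=0\}.
$$
A transition from $(t,s,a)\in\mathcal O$ lands in $\mathcal S^\star_{t+1}$ almost surely. Define
$$
\Delta=\min\{\mathrm{gap}_t(s,a): s\in\mathcal S_t^\star,\ \mathrm{gap}_t(s,a)>0\},
\qquad
\sigma^2=\max_{\pi\in\Pi^\star,\ t,\ s\in\mathcal S_t^\star}\mathrm{Var}_\pi\Big[\sum_{u=t}^Hr_u\,\Big|\,s_t=s\Big].
$$
If the first set is empty, every policy is optimal, so we assume it is not. Then $\Delta\le V_{\max}$, and always $\sigma\le V_{\max}/2$. Our $\Delta$ is at least the usual minimum positive gap over all states.

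### 2.1 Offline learning problem

The learner receives $n$ independent episodes of an unknown policy $\mu$ and returns a policy $\hat\pi$. The policy is *$\epsilon$-optimal* if $v^\star-v^{\hat\pi}\le\epsilon$, and *exactly optimal* if $v^{\hat\pi}=v^\star$.

**Assumptions on data coverage.** Section 3 uses the first assumption below and Section 4 uses the second.

**Assumption 2.1 (Uniform coverage of the optimal region).** $d_m:=\min_{(t,s,a)\in\mathcal O}d^\mu_t(s,a)>0$.

**Assumption 2.2 (Concentrability).** $C^\star:=\max_{\pi\in\Pi^\star}C^\pi<\infty$, where $C^\pi=\max_{t,s,a}d_t^\pi(s,a)/d_t^\mu(s,a)$ and $0/0=0$.

Neither assumption restricts $\mu$ outside $\mathcal O$. For a unique optimal policy, $d_m$ and $C^\star$ are the coefficients $P$ and $C^\star$ of Wang et al. (2022). With ties we take the worst case over $\Pi^\star$, for the reason given in Section 4.2.

## 3 Dyadic re-evaluation for offline RL

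### 3.1 Review: pessimistic value iteration with reference functions

The algorithm of Yin et al. (2021a) maintains a policy $\hat\pi$ and a *certificate* $V_t\le V_t^{\hat\pi}$. It freezes a reference value function, processes it on a batch of data of its own, and reuses the result. Each new lower confidence bound (LCB) is merged with the old one by a maximum. A second run on fresh data removes the effect of a coarse start.

For exact identification, the certificate must be within $\Delta$ of $V^\star$ on the optimal region. Suppose each triple there has $m$ samples. A fixed policy can then be evaluated to accuracy about $\sigma/\sqrt m$. Informally, three natural approaches each lose a further factor $\sqrt H$:

1. One-step LCBs subtract $H$ penalties, which can add up to $\sigma\sqrt{H/m}$.
2. Without penalties, maximizing over noisy tied actions can inflate the value of a suboptimal branch by the same amount.
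3. Evaluating the current policy on fresh data after every backward step requires $H$ batches, each with $m/H$ samples.

We avoid this loss by keeping reference functions at all dyadic time scales. Once the policy on a block of steps is fixed, we re-evaluate the whole block on unused data, using the frozen certificate at its end as the terminal value. This replaces all penalties inside the block by a single one. The new certificate is valid at every state simultaneously, so later decisions may depend on it in any way.

### 3.2 OPDR: the algorithm

Let $L=\lfloor\log_2H\rfloor+1$ and $\iota=\log(14(HSA)^2/\delta)$, where $\delta\in(0,1)$ is the failure probability. We assume $n\ge L+2$.

**Lower confidence bounds.** For $m\ge2$ numbers with mean $\bar Y$ and unbiased sample variance $\hat v$, put
$$
\mathrm{LCB}(Y_1,\dots,Y_m)=\max\Big\{0,\ \bar Y-\sqrt{2\hat v\iota/m}-5V_{\max}\iota/m\Big\}.
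$$
For $m\le1$ put $\mathrm{LCB}=0$. To describe its accuracy, let $\omega(m)=\min\{1,\iota/m\}$ with $\omega(0)=1$. For a random variable $Y$ and $w\ge0$, let
$$
\Phi_w(Y)=\mathbb EY-3\sqrt{w\,\mathrm{Var}\,Y}-16V_{\max}w .
$$
This is nonincreasing in $w$. For $m$ independent copies of $Y\in[0,V_{\max}]$, Lemma E.2 shows that with probability at least $1-5e^{-\iota}$,
$$
\Phi_{\omega(m)}(Y)\le \mathrm{LCB}(Y_1,\dots,Y_m)\le\mathbb EY. \tag{1}
$$

**Batches.** Split the data into $L+2$ batches $\mathcal D^{\rm count},\mathcal D^{\rm backup},\mathcal D^0,\dots,\mathcal D^{L-1}$, each of
$$
n_0=\lfloor n/(L+2)\rfloor\ge n/(6L)
$$
episodes. Let $N_t(s,a)$ count the visits to $(t,s,a)$ in $\mathcal D^{\rm count}$. Let $m_t(s,a)$ be the largest element of $\{1,2,4,\dots\}$ that is at most $(N_t(s,a)-5\iota)/4$, or $0$ if there is none. Let $\mathcal M$ be the set of positive values taken by $m$.

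In every other batch we keep the first $m_t(s,a)$ transitions from each $(t,s,a)$. If some batch has too few, we return an arbitrary policy.

**The dyadic schedule.** Let $2^{\ell(t)}$ be the largest power of two dividing $H+1-t$, and put $t^+=t+2^{\ell(t)}\le H+1$. The *block* of $t$ is $\{t,\dots,t^+-1\}$, and its *level* is $\ell(t)$. Two properties matter.

- **(D1)** Blocks of the same level are disjoint, because their starting points differ by at least $2^{\ell+1}$.
- **(D2)** The chain $t,t^+,(t^+)^+,\dots$ reaches $H+1$ in at most $L$ moves, because each move clears one binary digit of $H+1-t$.

**Replays.** Suppose $\hat\pi$ is fixed on the block of $t$. For $M\in\mathcal M$ and $j\le M$, the *replay* $Z_t^{M,j}(s)$ is computed as follows. Start at $s_t=s$. For $u=t,\dots,t^+-1$, let $a_u=\hat\pi_u(s_u)$. If $m_u(s_u,a_u)<M$, abort and return $0$. Otherwise take $(r_u,s_{u+1})$ to be the $j$-th transition from $(u,s_u,a_u)$ in $\mathcal D^{\ell(t)}$. If no step aborts, return
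$$
r_t+\dots+r_{t^+-1}+V_{t^+}(s_{t^+}).
$$

> **Algorithm 1 (OPDR).** Input: the dataset, $V_{\max}$ and $\delta$.
>
> Form the batches and the numbers $m_t(s,a)$. Set $V_{H+1}=0$. For $t=H,\dots,1$:
>
> 1. **Backup.** For each $(s,a)$, let $Q_t(s,a)$ be the LCB of $r+V_{t+1}(s')$ over the $m_t(s,a)$ transitions $(r,s')$ from $(t,s,a)$ in $\mathcal D^{\rm backup}$.
> 2. **Decision.** For each $s$, choose $\hat\pi_t(s)\in\arg\max_aQ_t(s,a)$.
> 3. **Re-evaluation.** For each $s$, let $U_t(s)=\max_{M\in\mathcal M}\mathrm{LCB}\big(Z_t^{M,1}(s),\dots,Z_t^{M,M}(s)\big)$, or $0$ if $\mathcal M$ is empty.
> 4. **Merge.** Set $V_t(s)=\max\{\max_aQ_t(s,a),\,U_t(s)\}$.
>
> Output $\hat\pi$.

**Fictitious and actual estimators.** We analyze a fictitious run in which every requested transition exists. With high probability it coincides with the actual run, which gives the following guarantees. In them, $\hat\pi$, $Q$ and $V$ are held fixed, and expectations refer to a new trajectory.

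**Proposition 3.1.** *With probability at least $1-\delta$, the following hold for all $t,s,a$.*

*(a) No batch has too few transitions, and $\omega(m_t(s,a))\le 192L\iota/(n\,d_t^\mu(s,a))$.*

*(b) $0\le Q_t\le Q_t^{\hat\pi}$ and $0\le V_t\le V_t^{\hat\pi}$.*

*(c) $Q_t(s,a)\ge\Phi_{\omega(m_t(s,a))}\big(r+V_{t+1}(s')\big)$, where $(r,s')\sim P_t(\cdot|s,a)$.*

*(d) Let $M\in\mathcal M$. Suppose that $\hat\pi$, started at $(t,s)$, almost surely meets only triples with $m\ge M$ during the block of $t$. Then, for this trajectory,*
$$
V_t(s)\ge\Phi_{\omega(M)}\big(r_t+\dots+r_{t^+-1}+V_{t^+}(s_{t^+})\big).
$$

The next lemma adds up penalties along any partition of the horizon. Each piece contributes one term, however long it is.

**Lemma 3.2 (Accumulation of penalties).** *Fix $s\in\mathcal S_t^\star$ and $\pi\in\Pi^\star$, and run $\pi$ from $(t,s)$. Let $t=t_0<\dots<t_k=H+1$. Let $F_i$ and $w_i$ be functions on states with $0\le F_i\le V^\star_{t_i}$ and $w_i\ge0$. Suppose that almost surely, for each $i<k$,*
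$$
F_i(s_{t_i})\ge\Phi_{w_i(s_{t_i})}\Big(\sum_{u=t_i}^{t_{i+1}-1}r_u+F_{i+1}(s_{t_{i+1}})\Big),
$$
*where the mean and variance in $\Phi$ are conditional on $s_{t_i}$. Then, with $W=\mathbb E\sum_{i<k}w_i(s_{t_i})$,*
$$
V_t^\star(s)-F_0(s)\le6\sigma\sqrt W+50V_{\max}W.
$$

### 3.3 OPDR for exact policy identification

**Theorem 3.3 (Sample complexity of exact identification).** *There is a universal constant $c$ such that, under Assumption 2.1, OPDR returns an exactly optimal policy with probability at least $1-\delta$ whenever*
$$
n\ \ge\ c\,L^2\iota\cdot\frac{\sigma^2+V_{\max}\Delta}{d_m\Delta^2}.
$$
*For rewards in $[0,1]$, the right side is $\widetilde O(H^2/d_m\Delta^2)$.*

*Proof sketch.* Argue backward in $t$. Suppose $\hat\pi$ is optimal on the optimal region after step $t$. Then replays started there stay in that region and have enough data. By (D2), the estimate of a zero-gap action at step $t$ carries at most $L+1$ penalties. Lemma 3.2 puts it within less than $\Delta$ of $V^\star_t$. By pessimism, every suboptimal action is estimated at least $\Delta$ below $V_t^\star$. The full proof is in Appendix B. ∎

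**Optimality of sample complexity.** The next theorem matches Theorem 3.3 in the gap, variance, range and coverage. In all our lower bounds the learner may know $\mu$ and the rewards, and may return a randomized policy. We state them for $V_{\max}=H$. Other values follow by rescaling rewards.

**Theorem 3.4.** *Let $H\ge4$, $0<d\le1/8$, $0\le\sigma_0\le H/2$, $0<g\le H/16$ and $0<\delta<1/4$. Suppose*
$$
n<\frac{\sigma_0^2+Hg}{64\,d\,g^2}\log\frac1{4\delta}.
$$
*Then for every learner there is an instance with $d_m\ge d$, $\sigma\le\sigma_0$ and $\Delta=g$ on which $v^\star-v^{\hat\pi}\ge g/2$ with probability greater than $\delta$. The instance has four states, two actions, rewards in $[0,1]$ and stationary transitions.*

## 4 OPDR under concentrability

Under Assumption 2.2 some states in the optimal region may be too rare to appear in the data. The goal is therefore an $\epsilon$-optimal policy.

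### 4.1 Coverage of all optimal policies

We state the upper bound in terms of the *margin profile*
$$
\kappa(g)=\max_{\pi\in\Pi^\star}\mathbb P_\pi\big[\text{there are }t,a\text{ with }0<\mathrm{gap}_t(s_t,a)<g\big].
$$
It satisfies $\kappa\le1$ and $\kappa(\Delta)=0$.

**Theorem 4.1 (Suboptimality under concentrability).** *There is a universal constant $c$ such that, under Assumption 2.2, with probability at least $1-\delta$ the output of OPDR satisfies*
$$
v^\star-v^{\hat\pi}\le\inf_{g>0}\Big\{g\,\kappa(g)+c\,L\iota\Big(\frac{\sigma^2}{g}+V_{\max}\Big)\frac{HSC^\star}{n}\Big\}.
$$

*Proof sketch.* Stop the trajectory at the first suboptimal action of $\hat\pi$. The entire remaining loss is at most the deficit of the certificate at that state, and this deficit is at least the gap of the action. Lemma 3.2 bounds the deficit by roughly $\sigma\sqrt W$. A deficit of at least $g$ is therefore at most roughly $\sigma^2W/g$, which is linear in $W$ and can be averaged using concentrability.

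Thresholding once per trajectory, instead of once per step, saves the factor $H$. This argument does not use the re-evaluation step. The full proof is in Appendix C. ∎

**Corollary 4.2.** *With probability at least $1-\delta$:*

*(i) OPDR is $\epsilon$-optimal once*
$$
n=\widetilde O\Big(\frac{HSC^\star}{\epsilon}\Big(\frac{\sigma^2}{\max\{\epsilon,\Delta\}}+V_{\max}\Big)\Big).
$$
*For rewards in $[0,1]$ and $\epsilon\le H$, this is $\widetilde O\big(H^3SC^\star/(\epsilon\max\{\epsilon,\Delta\})\big)$.*

*(ii) Suppose rewards lie in $[0,1]$ and $\kappa(g)\le(g/g_0)^\alpha$ for all $g$, where $\alpha>0$ and $g_0\le H$. If $R:=H^3SC^\star/n\le g_0^2$, then*
$$
v^\star-v^{\hat\pi}=\widetilde O\Big(g_0^{-\frac{\alpha}{2+\alpha}}R^{\frac{1+\alpha}{2+\alpha}}\Big).
$$

To obtain (i), take $g=\max\{\Delta,\epsilon/2\}$ in Theorem 4.1. To obtain (ii), take $g=(Rg_0^\alpha)^{1/(2+\alpha)}$.

**Optimality of sample complexity.** One family of instances matches both parts.

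**Theorem 4.3.** *Let $H\ge14$, $S\ge6$, $C\ge3$, $0\le\sigma_0\le H/2$, $0<g\le H/16$ and $0<p\le1$. Suppose*
$$
n\le\frac{HSC(\sigma_0^2+Hg)}{3072\,p\,g^2}. \tag{2}
$$
*Then for every learner there is an instance on which $v^\star-v^{\hat\pi}>pg/8$ with probability at least $1/7$. The instance has at most $S$ states, two actions and rewards in $[0,1]$. It satisfies $C^\star\le C$ and $\sigma\le\sigma_0$, all its positive gaps are at least $g$, and $\kappa(g')=p\cdot\mathbf 1\{g'>g\}$ for $g'\le H/4$.*

For $\Delta\le H/16$ and $\epsilon\le H/128$, the choice $g=\max\{\Delta,8\epsilon\}$ and $p=8\epsilon/g$ matches Corollary 4.2(i).

For $g_0\le H/16$, take $\sigma_0=H/2$ and $p=(g/g_0)^\alpha$, with $g$ determined by $pg^2=H^3SC/(12288n)$. This matches Corollary 4.2(ii).

### 4.2 Coverage of a single optimal policy

Worst-case guarantees need only $C_1=\min_{\pi\in\Pi^\star}C^\pi<\infty$. OPDR retains the worst-case rate $\widetilde O(H^3SC_1/\epsilon^2)$ under this weaker condition (Appendix C). No gap can improve it.

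**Theorem 4.4.** *There is a universal constant $c>0$ with the following property. Let $H\ge14$, $S\ge6$, $C\ge3$, $0<\epsilon\le H/128$ and $n\le cH^3SC/\epsilon^2$. For every learner there is an instance on which $v^\star-v^{\hat\pi}>\epsilon$ with probability at least $1/7$. The instance has at most $S$ states, two actions, rewards in $[0,1]$ and $C_1\le C$, and all its positive gaps are at least $H/4$.*

The reason is that a small difference between two covered actions can be turned into an exact tie by a rare, uncovered opportunity later in the episode.

## 5 Discussions

**Adaptivity.** OPDR is not given $\Delta$, $\sigma$, $\kappa$, $d_m$, $C^\star$, $\epsilon$ or $\mu$. All its guarantees hold on the single event of Proposition 3.1.

**Computational cost.** For fixed $M$ and $j$, one backward sweep over a block computes the replays from all states. A triple with $m$ retained transitions is read at most $\sum_{M\in\mathcal M,M\le m}M\le2m$ times per batch. OPDR therefore uses $O(nH+HSAL)$ arithmetic operations.

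**Stationary transitions.** For $\epsilon$-optimal learning, stationarity saves a factor $H$ (Yin et al., 2021a). For exact identification, with coverage measured per step as in that work, it saves at most logarithmic factors. Theorem 3.3 allows time-varying transitions, while the instance in Theorem 3.4 is stationary.

**What remains open.** We have not determined the logarithmic factors. Under Assumption 2.1 we have settled the complexity for $\epsilon<\Delta/2$, including $\epsilon=0$. We do not determine how it decreases from there to the gap-free rate as $\epsilon$ grows.

## 6 Conclusion

Up to logarithmic factors, exact offline policy identification takes $H^2/d_m\Delta^2$ episodes, and $\epsilon$-optimal learning under concentrability takes $H^3SC^\star/(\epsilon\max\{\epsilon,\Delta\})$. One algorithm attains both rates. Its dyadic re-evaluation step certifies any policy constructed backward in time, whatever rule selects the actions. It would be interesting to know whether a similar device works with function approximation, where logged transitions cannot be joined exactly.

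# Appendix

## A More discussion on related work

**Offline reinforcement learning.** Rashidinejad et al. (2021) studied pessimism under single-policy concentrability. Yin and Wang (2021) gave variance-dependent bounds of order $n^{-1/2}$. Ren et al. (2021) obtained nearly horizon-free bounds for stationary transitions, whereas Theorem 3.3 uses a gap and allows time-varying ones. Hu et al. (2021) proved fast rates under margin conditions with broad data coverage. Chen and Jiang (2022) and Nguyen-Tang et al. (2023) used gaps together with function approximation. These works do not determine the horizon dependence in Table 1.

**Online and simulator settings.** Gap-dependent regret bounds are commonly proved by clipping per-step errors (Simchowitz and Jamieson, 2019). Dann et al. (2021) use the time of the first suboptimal action, as we do in Appendix C. Chen et al. (2025) prove variance-aware gap-dependent regret bounds. Backward policy construction with fresh rollouts at each step is due to Bagnell et al. (2003). The proof of Lemma 3.2 adapts the total-variance and self-bounding arguments of Azar et al. (2013) and Li et al. (2024) to blocks. Our lower bounds use the familiar reduction to bandits with a good and a bad absorbing state, as in Yin et al. (2021a).

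## B Proofs for exact policy identification

### B.1 Concentration analysis: proof of Proposition 3.1

**Step 1: counts.** Fix $(t,s,a)$ and put $x=n_0d_t^\mu(s,a)$. The number of visits in each batch is binomial with mean $x$. Write $N$ for this number in $\mathcal D^{\rm count}$ and $N'$ for this number in any other batch. By Lemma E.1, except with probability $(L+3)HSAe^{-\iota}$, all triples and batches satisfy
$$
x/2-\iota\le N\le2x+\iota,\qquad N'\ge x/2-\iota .
$$
On this event $N'\ge(N-5\iota)/4$, so no batch has too few transitions.

If $x\ge24\iota$, then $(N-5\iota)/4\ge x/8-3\iota/2\ge x/16\ge1$, so $m_t(s,a)\ge x/32$. If $x<24\iota$, then $\omega(m_t(s,a))\le1\le32\iota/x$. In both cases $\omega(m_t(s,a))\le32\iota/x$. Since $n_0\ge n/(6L)$, this proves (a).

**Step 2: the fictitious run.** For each batch other than $\mathcal D^{\rm count}$ and each $(t,s,a)$, draw an infinite list of independent samples from $P_t(\cdot|s,a)$. All lists are independent of each other and of $\mathcal D^{\rm count}$. Generate the episodes of a batch by letting the $j$-th visit to $(t,s,a)$ use the $j$-th entry of its list. This produces data with the correct law.

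The fictitious run reads the first $m_t(s,a)$ entries of each list, whether or not an episode used them. On the event of Step 1 it equals the actual run. We now analyze the fictitious run, conditioning on $\mathcal D^{\rm count}$ but not on that event.

**Step 3: every operation reads fresh lists.** The backup at step $t$ reads the step-$t$ lists of $\mathcal D^{\rm backup}$. The re-evaluation at step $t$ reads lists of $\mathcal D^{\ell(t)}$ belonging to the block of $t$. By (D1), no list is read by two of these $2H$ operations.

Condition on all lists read before a given operation. Its own lists still have their original law, and the policy and terminal values that it uses are fixed.

For a backup, the inputs to each LCB are then independent copies of $r+V_{t+1}(s')$.

For a re-evaluation, fix $s$ and $M$. Replay $j$ reads only $j$-th entries, at most one at each step. Hence $Z_t^{M,1}(s),\dots,Z_t^{M,M}(s)$ are independent copies of
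$$
Z=\big(r_t+\dots+r_{t^+-1}+V_{t^+}(s_{t^+})\big)\cdot\mathbf 1\{m_u(s_u,a_u)\ge M\text{ for all }t\le u<t^+\}, \tag{3}
$$
where the trajectory follows $\hat\pi$ from $(t,s)$ in the true MDP.

**Step 4: induction over operations.** Suppose (1) held for every earlier LCB, and that the functions computed so far satisfy $0\le V_u\le V_u^{\hat\pi}$. This is meaningful because $V_u^{\hat\pi}$ depends only on $\hat\pi_u,\dots,\hat\pi_H$.

Rewards already collected plus the value of any continuation are at most $V_{\max}$. So the inputs to the current LCBs lie in $[0,V_{\max}]$, and each LCB violates (1) with conditional probability at most $5e^{-\iota}$.

If none violates it, a backup gives
$$
Q_t(s,a)\le\mathbb E[r+V_{t+1}(s')]\le Q_t^{\hat\pi}(s,a),
$$
and hence $\max_aQ_t(s,a)=Q_t(s,\hat\pi_t(s))\le V_t^{\hat\pi}(s)$. In a re-evaluation, (3) gives $\mathbb EZ\le V_t^{\hat\pi}(s)$ for every $M$, so $U_t\le V_t^{\hat\pi}$. Thus $0\le V_t\le V_t^{\hat\pi}$ and the induction continues. This proves (b).

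The left inequality in (1) gives (c). It also gives (d), because under the hypothesis of (d) the indicator in (3) equals one almost surely.

There are $HSA$ backup LCBs and at most $HS|\mathcal M|\le(HSA)^2$ re-evaluation LCBs. Since $L+3\le4H$, the total failure probability, including Step 1, is at most $14(HSA)^2e^{-\iota}=\delta$. ∎

### B.2 Accumulation of penalties: proof of Lemma 3.2

Write $\mathbb E_i$ and $\mathrm{Var}_i$ for the mean and variance given the trajectory up to $s_{t_i}$. Abbreviate $w_i=w_i(s_{t_i})$, and put
$$
D_i=V^\star_{t_i}(s_{t_i})-F_i(s_{t_i})\in[0,V_{\max}],\qquad
X_i=\sum_{u=t_i}^{t_{i+1}-1}r_u+V^\star_{t_{i+1}}(s_{t_{i+1}}).
$$
Then $D_k=0$. Since $\pi\in\Pi^\star$, we have $\mathbb E_iX_i=V^\star_{t_i}(s_{t_i})$. By the Markov property, the hypothesis reads
$$
D_i\le\mathbb E_iD_{i+1}+b_i,\qquad b_i:=3\sqrt{w_i\,\mathrm{Var}_i(X_i-D_{i+1})}+16V_{\max}w_i. \tag{4}
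$$
Hence $D_0\le B:=\mathbb E\sum_{i<k}b_i$.

The variables $X_i-\mathbb E_iX_i$ are martingale differences, and their sum is $\sum_{u\ge t}r_u-V_t^\star(s)$. Therefore
$$
\mathbb E\sum_{i<k}\mathrm{Var}_iX_i\le\sigma^2 .
$$
Using first $D_k=0$ and then (4),
$$
\mathbb E\sum_{i<k}\mathrm{Var}_iD_{i+1}
=\mathbb E\sum_{i<k}\big(D_{i+1}^2-(\mathbb E_iD_{i+1})^2\big)
\le\mathbb E\sum_{i<k}\big(D_i^2-(\mathbb E_iD_{i+1})^2\big)\le2V_{\max}B .
$$
The triangle inequality for standard deviations and the Cauchy–Schwarz inequality now give
$$
B\le3\sqrt W\big(\sigma+\sqrt{2V_{\max}B}\big)+16V_{\max}W\le3\sigma\sqrt W+\frac B2+25V_{\max}W .
$$
Rearranging proves the lemma. ∎

### B.3 Proof of Theorem 3.3

Work on the event of Proposition 3.1. Take $c=76800$ and put $w=192L\iota/(nd_m)$. The condition on $n$ gives
$$
(L+1)w\le2Lw\le\frac{\Delta^2}{200(\sigma^2+V_{\max}\Delta)}. \tag{5}
$$
In particular $w<1$. Let $M^\star=\min_{(t,s,a)\in\mathcal O}m_t(s,a)$. By part (a), $\omega(M^\star)\le w<1$, so $M^\star\in\mathcal M$.

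We show by backward induction on $t$ that $\hat\pi_t(s)$ has zero gap for every $s\in\mathcal S_t^\star$. Assume this for all later steps. Fix $s\in\mathcal S_t^\star$ and a zero-gap action $a$ at $(t,s)$.

Consider playing $a$ and then following $\hat\pi$. By the induction hypothesis this trajectory stays in $\mathcal O$ almost surely, so it has the law of some $\pi\in\Pi^\star$ started at $(t,s)$.

Take the partition $t_0=t$, $t_1=t+1$, and $t_{i+1}=t_i^+$ for $i\ge1$ until $H+1$ is reached. By (D2) it has at most $L+1$ pieces. Let $F_0=Q_t(\cdot,a)$, let $F_i=V_{t_i}$ for $i\ge1$, and let $w_i\equiv w$.

The hypotheses of Lemma 3.2 hold. Part (b) gives $0\le F_i\le V^\star_{t_i}$. Part (c) gives the inequality for $i=0$. Part (d) with $M=M^\star$ gives it for $i\ge1$, since the trajectory stays in $\mathcal O$. The lemma and (5) yield
$$
V_t^\star(s)-Q_t(s,a)\le\frac{6\Delta}{\sqrt{200}}+\frac\Delta4<\Delta .
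$$
For any action $a'$ with positive gap at $(t,s)$, part (b) gives
$$
Q_t(s,a')\le Q^\star_t(s,a')\le V_t^\star(s)-\Delta<Q_t(s,a).
$$
So $\hat\pi_t(s)\ne a'$, which completes the induction. Started from $d_1$, the policy $\hat\pi$ takes only zero-gap actions almost surely, and therefore $v^{\hat\pi}=v^\star$. ∎

## C Proofs under concentrability

Work on the event of Proposition 3.1. Define the deficit
$$
E_t(s)=V_t^\star(s)-\max_aQ_t(s,a).
$$
By part (b),
$$
\mathrm{gap}_t(s,\hat\pi_t(s))\le V_t^\star(s)-V_t^{\hat\pi}(s)\le E_t(s). \tag{6}
$$
For $\pi\in\Pi^\star$, let $W_t^\pi(s)=\mathbb E_\pi\big[\sum_{u\ge t}\omega(m_u(s_u,a_u))\,\big|\,s_t=s\big]$.

Apply Lemma 3.2 with the partition into single steps, $F_0=\max_aQ_t(\cdot,a)$, and $F_i=V_{t+i}$ for $i\ge1$. Its hypotheses follow from (b), (c) and $V_u\ge\max_aQ_u(\cdot,a)$. We obtain
$$
E_t(s)\le6\sigma\sqrt{W_t^\pi(s)}+50V_{\max}W_t^\pi(s)\qquad\text{for all }\pi\in\Pi^\star,\ s\in\mathcal S_t^\star. \tag{7}
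$$
Since $\pi$ is deterministic, it visits at most $HS$ triples. Part (a) therefore gives
$$
\overline W^\pi:=\mathbb E_\pi\sum_{u=1}^H\omega(m_u(s_u,a_u))\le\frac{192L\iota\,HSC^\pi}{n}. \tag{8}
$$
These statements hold for all $\pi\in\Pi^\star$ at once, so $\pi$ may depend on the data.

**Proof of Theorem 4.1.** Choose $\pi\in\Pi^\star$ that agrees with $\hat\pi$ wherever $\hat\pi$ takes a zero-gap action. Run $\pi$ from $d_1$. Let $\tau$ be the first step with $\hat\pi_\tau(s_\tau)\ne\pi_\tau(s_\tau)$, or $\infty$ if there is none. The two policies act identically before $\tau$, so by (6)
$$
v^\star-v^{\hat\pi}
=\mathbb E_\pi\big[\mathbf 1\{\tau\le H\}(V_\tau^\star-V_\tau^{\hat\pi})(s_\tau)\big]
\le\mathbb E_\pi\big[\mathbf 1\{\tau\le H\}E_\tau(s_\tau)\big].
$$
Fix $g>0$ and split the event $\{\tau\le H\}$ into two cases.

*Case 1: $E_\tau(s_\tau)<g$.* By (6), the action $\hat\pi_\tau(s_\tau)$ has a gap in $(0,g)$. This case has probability at most $\kappa(g)$ and contributes at most $g\kappa(g)$.

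*Case 2: $E_\tau(s_\tau)\ge g$.* Write $E=E_\tau(s_\tau)$ and $W=W^\pi_\tau(s_\tau)$. We have
$$
6\sigma\sqrt W\le\frac g2+\frac{18\sigma^2W}{g}\le\frac E2+\frac{18\sigma^2W}{g},
$$
so (7) gives $E\le(36\sigma^2/g+100V_{\max})W$. Since $\tau$ is a stopping time,
$$
\mathbb E_\pi\big[\mathbf 1\{\tau\le H\}W_\tau^\pi(s_\tau)\big]=\mathbb E_\pi\sum_{u=1}^H\mathbf 1\{u\ge\tau\}\,\omega(m_u(s_u,a_u))\le\overline W^\pi .
$$

Adding the two cases and using (8) with $C^\pi\le C^\star$ proves the theorem. ∎

**The worst-case rate.** Let $\pi\in\Pi^\star$ attain $C_1$. Apply (6) and (7) at $t=1$, and average over $d_1$ using Jensen's inequality. This gives
$$
v^\star-v^{\hat\pi}\le6\sigma\sqrt{\overline W^\pi}+50V_{\max}\overline W^\pi .
$$
By (8), for rewards in $[0,1]$ and $\epsilon\le H$, the right side is at most $\epsilon$ once $n=\widetilde O(H^3SC_1/\epsilon^2)$.

## D Proofs of the lower bounds

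The *affinity* of two discrete laws is
$$
\rho(P,P')=\sum_z\sqrt{P(z)P'(z)}=1-\frac12\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2 .
$$

### D.1 A two-armed cell

All instances have absorbing states *good* and *bad*. A trajectory that ends in good earns a total of $H_1\in[H/2,H]$, and one that ends in bad earns $0$. Put
$$
x=\sigma_0^2/H^2\le1/4,\qquad y=g/H_1\le1/8,\qquad \beta\in\{0,2y\}.
$$
A *cell* is a pair (step, state) with a *better* and a *worse* action, whose transition probabilities are as follows.

| Action | to bad | to that action's side state | to good |
|---|---|---|---|
| better | $x$ | $\beta$ | $1-x-\beta$ |
| worse | $x+y$ | $\beta$ | $1-x-y-\beta$ |

Let $\rho_0$ be the affinity of the two rows. Since $1-x-\beta\ge1/2\ge x+y$,
$$
1-\rho_0\le\frac12\Big(\frac{y^2}{x+y}+\frac{y^2}{1-x-\beta}\Big)\le\frac{y^2}{x+y}\le\frac{4g^2}{\sigma_0^2+Hg}. \tag{9}
$$
Suppose two instances differ only in which action is better at one cell, and possibly at actions that $\mu$ never plays. If $\mu$ visits that cell with probability $\lambda$, the laws of one episode have affinity $1-\lambda(1-\rho_0)$. The laws of the dataset therefore have affinity
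$$
\rho_n=\big(1-\lambda(1-\rho_0)\big)^n. \tag{10}
$$

### D.2 Proof of Theorem 3.4

**Construction.** The states are *gate*, *arm*, good and bad. Episodes start at the gate, where action 1 leads to the arm and action 2 leads to bad. The arm has the transitions of a cell with $\beta=0$. The reward is $1$ in good and $0$ elsewhere, so $H_1=H-2\ge H/2$. The two instances differ in which action is better at the arm. The policy $\mu$ plays action 1 at the gate with probability $q=4d\le1/2$ and is uniform elsewhere.

**Parameters.** On the optimal region, the positive gaps are $g$ at the arm and $H_1(1-x)\ge g$ at the gate. So $\Delta=g$. Also $\sigma^2\le H_1^2x\le\sigma_0^2$.

The triples of $\mathcal O$ at the gate, arm, good and bad have $\mu$-probabilities at least $q$, $q/2$, $q/4$ and $(1-q)/2$ respectively. So $d_m\ge d$.

**Testing.** Use the learner's more likely action at the arm at step 2 as a guess of the better action. If the guess is wrong, the policy loses at least $g/2$.

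Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$, equations (9) and (10) with $\lambda=q$ give
$$
\rho_n^2\ge\exp\Big(-\frac{64\,n\,d\,g^2}{\sigma_0^2+Hg}\Big)>4\delta .
$$
By Lemma E.3, the two error probabilities sum to at least $\rho_n^2/2$. So one of them exceeds $\delta$. ∎

**Remark.** Smaller gaps occur here only at unreachable pairs $(t,s)$. Making both actions identical at those pairs changes neither the data nor the value of any policy. It gives a time-varying instance whose minimum positive gap over *all* states is $g$.

### D.3 Proofs of Theorems 4.3 and 4.4

**Construction.** Let
$$
H_0=\lfloor H/2\rfloor-3\ge H/4,\qquad S_0=\lfloor(S-3)/3\rfloor\ge S/8 .
$$
The states are a corridor state $o$, arm states $i\in[S_0]$, side states $(i,a)$ for $a\in\{1,2\}$, good and bad. The reward is $1$ in good at steps $t>\lfloor H/2\rfloor$ and $0$ otherwise, so $H_1=\lceil H/2\rceil$.

- Episodes start at $o$. At step 1, action 1 *enters* by staying at $o$, and action 2 leads to bad.
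- At steps $2,\dots,H_0+1$, the two actions at $o$ are identical. Their transition probabilities are chosen so that, given entry, each of the $H_0S_0$ pairs $z=(t,i)$ with $3\le t\le H_0+2$ is reached with probability $p/(H_0S_0)$. The remaining mass $1-p$ moves to good after step $H_0+1$.
- Each such $z$ is a cell, with better action $\theta_z\in\{1,2\}$. The side state of action $a$ is $(i,a)$.
- At step $t+1$ in side state $(i,a)$, action 1 leads to good or bad with equal probability. Action 2 leads to bad if $a=\theta_{(t,i)}$ and to good otherwise.
- At all other pairs $(t,s)$ with $s$ not absorbing, both actions lead to bad.

Every trajectory is absorbed before rewards begin. The policy $\mu$ enters with probability $q=3/C$, always plays action 1 in side states, and is uniform elsewhere. We use $\beta=0$ for Theorem 4.3 and $\beta=2y$ for Theorem 4.4.

**Gaps and variance.** The positive gap at step 1 is $v^\star\ge H_1/2\ge H/4$. The positive gaps at side states equal $H_1/2$.

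If $\beta=0$, the worse action of each cell has gap $H_1y=g$, and there are no other positive gaps. An optimal trajectory meets a cell with probability $p$, which gives the stated $\kappa$. Under an optimal policy, the remaining return from any state of the optimal region is either deterministic or equals $H_1$ with probability at least $1-x$ and $0$ otherwise. Hence $\sigma^2\le H_1^2x\le\sigma_0^2$.

If $\beta=2y$, the optimal value of a side state is $H_1/2$ after the better action and $H_1$ after the worse one. Both actions of a cell then have optimal $Q$-value $H_1(1-x-y)$. They are tied, so all positive gaps are at least $H/4$.

**Concentrability.** If $\beta=0$, let $\pi$ be any member of $\Pi^\star$. If $\beta=2y$, let $\pi\in\Pi^\star$ play the better action in each cell. It then plays action 1 in the side states that it reaches.

Let $\mu'$ be $\mu$ conditioned on entering, so that $d^\mu\ge q\,d^{\mu'}$. At each step, the ratio of the state probabilities under $\pi$ and $\mu'$ is

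- $1$ at the corridor and arm states,
- at most $1$ at bad,
- at most $(1-x-\beta)/(1-x-\beta-y/2)\le8/7$ at good,
- at most $2$ at side states.

The policy $\mu'$ plays the action of $\pi$ with probability $1$ at the side states that $\pi$ reaches, and with probability at least $1/2$ elsewhere. Hence $C^\pi\le3/q=C$. This gives $C^\star\le C$ when $\beta=0$, and $C_1\le C$ when $\beta=2y$.

**Loss of a policy.** Given that cell $z$ is reached, the loss of a policy is $g\,e_z(\theta_z)$. Here $e_z(1),e_z(2)\in[0,1]$ depend only on the policy and satisfy
$$
e_z(1)+e_z(2)=1. \tag{11}
$$
For $\beta=0$, $e_z(\theta_z)$ is the probability of the worse action.

For $\beta=2y$, consider playing $a$ at the cell and $b$ at the side state. If $b=1$, the loss is $\beta H_1/2=g$ when $a\ne\theta_z$, and $0$ otherwise. If $b=2$, the loss is $g$ when $a=\theta_z$, and $0$ otherwise. Averaging over $(a,b)$ gives (11).

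Let $\bar e$ be the average of $e_z(\theta_z)$ over the cells. Entering loses $pg\bar e$, and not entering loses $v^\star\ge pg$. Therefore
$$
v^\star-v^{\hat\pi}\ge pg\,\bar e .
$$

**Testing.** Draw $\theta$ uniformly at random. Fix a cell $z$ and all other coordinates of $\theta$. The policy $\mu$ visits $z$ with probability
$$
\lambda=\frac{qp}{H_0S_0}\le\frac{96\,p}{HSC}.
$$
By (2), (9) and (10), the two data laws for $\theta_z=1$ and $\theta_z=2$ have affinity
$$
\rho_n\ge1-n\lambda(1-\rho_0)\ge7/8 .
$$
Lemma E.3 and (11) give $\mathbb E\,e_z(\theta_z)\ge\frac12\big(1-\sqrt{1-\rho_n^2}\big)\ge1/4$. Hence $\mathbb E\bar e\ge1/4$.

Since $\bar e\le1$, it follows that $\mathbb P[\bar e>1/8]\ge1/7$. Some fixed $\theta$ therefore has $v^\star-v^{\hat\pi}>pg/8$ with probability at least $1/7$.

With $\beta=0$ this is Theorem 4.3. With $\beta=2y$, $\sigma_0=H/2$, $p=1$ and $g=8\epsilon$, it is Theorem 4.4. ∎

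## E Technical lemmas

**Lemma E.1 (Binomial tails).** *If $N$ is binomial with mean $x$, then $\mathbb P[N>2x+\iota]\le e^{-\iota}$ and $\mathbb P[N<x/2-\iota]\le e^{-\iota}$.*

*Proof.* Apply Markov's inequality, using $\mathbb Ee^{N}\le e^{(e-1)x}\le e^{2x}$ and $\mathbb Ee^{-N}\le e^{-(1-1/e)x}\le e^{-x/2}$. ∎

**Lemma E.2 (Empirical Bernstein bound).** *For $m$ independent copies of $Y\in[0,V_{\max}]$, inequality (1) holds with probability at least $1-5e^{-\iota}$.*

*Proof.* If $m\le1$, then $\omega(m)=1$ and $\Phi_1(Y)\le0=\mathrm{LCB}\le\mathbb EY$.

Let $m\ge2$. Theorem 4 of Maurer and Pontil (2009), applied to $Y$ and to $V_{\max}-Y$, gives with probability at least $1-4e^{-\iota}$
$$
|\bar Y-\mathbb EY|\le\sqrt{\frac{2\hat v\iota}{m}}+\frac{7V_{\max}\iota}{3(m-1)}\le\sqrt{\frac{2\hat v\iota}{m}}+\frac{5V_{\max}\iota}{m}.
$$
Their Theorem 10 gives, with probability at least $1-e^{-\iota}$,
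$$
\sqrt{\hat v}\le\sqrt{\mathrm{Var}\,Y}+V_{\max}\sqrt{2\iota/(m-1)}.
$$
On both events $\mathrm{LCB}\le\mathbb EY$, and
$$
\mathbb EY-\mathrm{LCB}\le2\sqrt{\frac{2\hat v\iota}m}+\frac{10V_{\max}\iota}m\le3\sqrt{\frac{\iota\,\mathrm{Var}\,Y}{m}}+\frac{16V_{\max}\iota}{m}.
$$
This proves (1) when $m\ge\iota$. When $m<\iota$, the left inequality in (1) holds because $\Phi_1(Y)\le0\le\mathrm{LCB}$. ∎

**Lemma E.3 (Le Cam; see Tsybakov, 2009, Section 2.4).** *If $P$ and $P'$ have affinity $\rho$, then every function $f$ with values in $[0,1]$ satisfies*
$$
\mathbb E_Pf+\mathbb E_{P'}(1-f)\ \ge\ 1-\mathrm{TV}(P,P')\ \ge\ 1-\sqrt{1-\rho^2}\ \ge\ \rho^2/2 .
$$
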